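\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Preventing Capture\\ in Competition for Conscious Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the access contest of Drousiotis, Spirakis and Nikoletseas, internal modules pay to amplify their representations, and a less valuable representation can capture access because it is cheaper to amplify. We ask whether any access rule can prevent this, and at what cost. A rule is a continuous function of the amplified scores. Its designer knows only an upper bound $\bar B$ on benefits and a lower bound $m>0$ on cost curvature. We call it capture-proof if, in every Nash equilibrium of every such contest, no module has a larger access probability than a more valuable one.

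With three or more modules, the uniform lottery is the only capture-proof rule under which amplification never helps a rival. Without that restriction, selective capture-proof rules exist. For $M$ modules and $K<M$ slots, we construct an anonymous, monotone one that always has a pure equilibrium. It admits only modules whose value is at most $\sqrt{2K\ln(M/K)}+12$ below the $K$th highest value, in units of $\sqrt{\bar B/m}$. No capture-proof rule can guarantee a shortfall below $\sqrt{2K\ln(M/K)}-\sqrt2$. For one slot, the best possible guarantee on the expected loss of value is $(1+o(1))\sqrt{(2/3)\ln M}$.

Finally, with one slot and $M\ge3$, suppose that reversals are tolerated across value gaps of at most $\delta\le1$. The optimal shortfall is then $\sqrt{2\ln\min\{M,1/\delta\}}+O(1)$, whereas rules under which amplification never helps a rival need at least $1/(8\delta)-\delta/2$.
\end{abstract}

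\section{Introduction}

\subsection{Motivation}

Workspace and attention theories hold that many representations compete for a channel that can carry only a few \cite{baars,dehaene,desimone}. The mechanism that decides this competition observes how strong each signal is. It does not observe why the signal is strong. A strong signal may carry valuable content, or it may carry content that was cheap to amplify.

Drousiotis, Spirakis and Nikoletseas \cite{dsn} turned this difficulty into a game. Each module adds costly effort to its intrinsic value, and a logit rule converts the resulting scores into access probabilities. For two modules, under concavity and monotonicity conditions, they determined when the less valuable module ends up with the larger probability. They called this \emph{capture}. Two of the questions that motivate their work go beyond the logit rule: when does access track value, and what limitations does every access rule face?

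We answer these questions by treating the rule as the unknown. A uniform lottery prevents capture, but it admits arbitrarily poor content. A selective rule must reward high scores, and the modules that respond most to this reward are those with low costs. It is not evident that a rule can be selective and still respect the order of values that it never sees, for all cost profiles at once. We show that such rules exist and determine how selective they can be.

\subsection{Relevant Work}

The closest work is \cite{dsn}, from which we take the model, the notion of capture, and the axioms of continuity, anonymity and monotonicity. Its impossibility theorem says that a continuous rule cannot always select the highest score. That theorem does not involve effort or equilibrium. Other access rules, several slots and efficiency bounds are left there as open directions.

In contest theory it is standard to assume that a contestant's winning probability falls when a rival works harder. This is one of Skaperdas's axioms \cite{skaperdas}, and it holds in Tullock contests and noisy tournaments \cite{tullock,lazear}. We show that this assumption forces capture under every nonconstant rule once there are three modules.

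Frankel and Kartik \cite{frankel} study how differences in gaming ability obscure natural quality. In a continuum model, Liu, Garg and Borgs \cite{liu} prove that equilibrium rewards follow true rank when all applicants share one cost function, and show that this fails between groups with different returns to effort. Emelianov, Gast and Loiseau \cite{emelianov} find that the group with lower costs is overrepresented in high-stakes selection. Our guarantee holds for finitely many players, each with its own unknown cost function. The ordering requirement itself is the meritocratic fairness condition of Joseph, Kearns, Morgenstern and Roth \cite{joseph}, imposed here on equilibrium outcomes.

Perez-Richet and Skreta \cite{prs1,prs2} design tests and allocation rules under costly falsification, for a known distribution of types. Their falsification-proof rules limit the gain from a higher score to the cost of faking it. Our lower bounds start from a related inequality. We must, however, allow effort to occur, since its marginal cost may start at zero. Li and Qiu \cite{liqiu} use contests that pool ranks to reduce wasteful signalling, again with a known type distribution.

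Without strategic effort, Epasto, Mahdian, Mirrokni and Zampetakis \cite{epasto} and Goldberg, Fanti and Shah \cite{goldberg} obtain optimal or nearly optimal trade-offs between the smoothness and the quality of a selection rule. Our two efficiency measures are equilibrium versions of those in \cite{epasto}. Our construction also borrows the principle of serial cost sharing \cite{moulin}, under which an agent's share does not depend on how far others exceed it. We know of no earlier construction of a selective rule that preserves the order of values for all strongly convex cost profiles, and of no earlier bound on the price of doing so.

\subsection{Contributions}

Throughout, rules are continuous, benefits are at most $\bar B$, and costs have curvature at least $m$. Values are measured in units of $\sqrt{\bar B/m}$. The \emph{shortfall} of a rule is the largest amount by which an admitted module can fall below the $K$th highest value in equilibrium.

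\begin{enumerate}
\item For all $1\le K<M$, we construct an anonymous, monotone, capture-proof rule. Equilibria exist, all are pure, and the shortfall is at most $\sqrt{2K\ln(M/K)}+12$ (Theorems~\ref{thm:cp} and~\ref{thm:Wup}).

\item Every capture-proof rule has shortfall at least $\sqrt{2K\ln(M/K)}-\sqrt2$ (Theorem~\ref{thm:Wlow}). The proof needs neither anonymity nor monotonicity. It applies even if each instance is only required to have one capture-free coarse correlated equilibrium.

\item For one slot, the optimal guarantee on the expected loss of value is $(1+o(1))\sqrt{(2/3)\ln M}$ (Theorems~\ref{thm:Lup} and~\ref{thm:Llow}).

\item For $M\ge3$, the uniform lottery is the only capture-proof rule under which raising a score never helps a rival (Theorem~\ref{thm:comp}).

\item This separation persists when capture is tolerated across value gaps of at most $\delta\le1$. For one slot and $M\ge3$, such rules have shortfall at least $1/(8\delta)-\delta/2$, while the optimum over all rules is $\sqrt{2\ln\min\{M,1/\delta\}}+O(1)$ (Theorem~\ref{thm:delta}).
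\end{enumerate}

\section{The Access Contest with a General Rule}

\subsection{Scores and access rules}

There are $M\ge2$ modules and $K$ slots, where $1\le K<M$. Module $i$ has value $v_i\in\R$, chooses effort $e_i\ge0$, and obtains the score $s_i=v_i+e_i$. We write $x_{(k)}$ for the $k$th largest coordinate of a vector $x$, and $H_n=\sum_{l=1}^n1/l$.

An \emph{access rule} is a continuous map
\[
p:\R^M\to\Bigl\{x\in[0,1]^M:\ \sum_i x_i=K\Bigr\}.
\]
Each vector in this set gives the inclusion probabilities of a lottery over sets of $K$ modules. The rule is \emph{anonymous} if it commutes with permutations of the modules, and \emph{monotone} if $p_i$ is nondecreasing in $s_i$. The contest in \cite{dsn} has $K=1$ and $p_i(s)\propto\exp(\beta s_i)$.

\subsection{Payoffs and equilibria}

The payoff of module $i$ is $u_i(e)=B_ip_i(v+e)-c_i(e_i)$.

\begin{assumption}[Benefits and costs]\label{ass}
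For every $i$, we have $0\le B_i\le\bar B$. The cost $c_i$ is twice continuously differentiable and nondecreasing, with $c_i(0)=0$ and $c_i''\ge m$. Here $\bar B,m>0$.
\end{assumption}

An \emph{instance} is a choice of values, benefits and costs satisfying Assumption~\ref{ass}. A rule may depend on $M,K,\bar B,m$, but not on the instance. We measure values and efforts in units of $\sqrt{\bar B/m}$, and payoffs in units of $\bar B$. Thus, from now on,
\[
\bar B=m=1,\qquad c_i'(e)\ge e,\qquad c_i(e)\ge e^2/2.
\]
An instance is \emph{quadratic} if $B_i=1$ and $c_i(e)=\gamma_ie^2/2$ with $\gamma_i\ge1$ for all $i$.

Efforts above $\sqrt2$ are strictly dominated by zero effort, so Nash equilibria may be sought on $[0,\sqrt2]^M$. We use two standard facts about games with finitely many players, compact intervals of actions and continuous payoffs. Such a game has a mixed Nash equilibrium \cite{glicksberg}. It has a pure one if every payoff is concave in the player's own action \cite{rosen}.

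A \emph{coarse correlated equilibrium} is a distribution of effort profiles with $\E u_i(e)\ge\E u_i(x,e_{-i})$ for all $i$ and $x\ge0$. Every Nash equilibrium is one. In any equilibrium, we write $\bar p_i=\E p_i(v+e)$.

\subsection{Capture and efficiency}

\begin{definition}[Capture-proof rules]
Let $\delta\ge0$. An equilibrium is \emph{$\delta$-capture-free} if
\[
v_j>v_i+\delta\ \Longrightarrow\ \bar p_j\ge\bar p_i\qquad\text{for all }i,j.
\]
A rule is \emph{$\delta$-capture-proof} if every Nash equilibrium of every instance, pure or mixed, is $\delta$-capture-free. It is \emph{weakly $\delta$-capture-proof} if every quadratic instance has at least one $\delta$-capture-free coarse correlated equilibrium. We omit $\delta$ when it is zero.
\end{definition}

The first property implies the second. Our constructions have the first, and our lower bounds assume only the second. Positive $\delta$ is needed only in Section~\ref{sec:delta}.

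\begin{definition}[Shortfall and loss]
The \emph{shortfall} of a rule and, for $K=1$, its \emph{loss} are
\[
W(p)=\sup\ \max_{i:\,\bar p_i>0}\bigl(v_{(K)}-v_i\bigr),
\qquad
L(p)=\sup\ \Bigl(v_{(1)}-\sum_i\bar p_iv_i\Bigr).
\]
Both suprema range over all instances and all their Nash equilibria.
\end{definition}

\section{Equilibrium Guarantees without Capture}\label{sec:upper}

At a best response, a module's effort is at most the slope of its access probability. Suppose that this slope is smaller than the module's lead over every rival that receives less access. Then effort cannot account for the whole lead, and the module must have the higher value. We construct rules with this property. The difficulty is that the probabilities must sum to $K$, and rescaling them to achieve this would change their slopes.

Throughout this section, fix $\alpha\in[1/2,1)$ and $\delta\ge0$.

\subsection{Sweeping a window of scores}

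The basic operation moves a threshold upwards through an interval. All modules above the threshold collect probability at a common rate, until a budget is spent. The rate grows linearly and is reset whenever the threshold passes a score.

\begin{definition}[Sweep]
Let $I=(a,b)$ with $a\le b$, let $\mu\ge0$, and let $s\in\R^M$. For $x\ge a$, put
\begin{gather*}
N(x)=\#\{j:s_j>x\},\qquad
w(x)=\alpha\min\bigl(\{x-a\}\cup\{x-s_j+\delta:\ s_j\le x\}\bigr),\\
Q(x)=\int_a^xN(y)w(y)\,dy.
\end{gather*}
The \emph{sweep} of the window $I$ with budget $\mu$ gives module $i$ the amount
\[
r_i=\int_I w(x)\,\one[x<s_i]\,\one[Q(x)<\mu]\,dx.
\]
\end{definition}

\begin{lemma}[Properties of a sweep]\label{lem:sweep}
\leavevmode
\begin{enumerate}
\item[(a)] The vector $r$ is continuous in $(s,a,b,\mu)$, and $\sum_ir_i=\min\{\mu,Q(b)\}$.
\item[(b)] If $r_i>r_j$, then $s_i>s_j$ and $(s_j,s_i)$ meets $I$. Moving one score within an interval disjoint from $I$ does not change $r$.
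\item[(c)] For fixed $s_{-i},I,\mu$, we have $r_i(t,s_{-i})=\int_{-\infty}^t\omega(x)\,dx$. The function $\omega\ge0$ vanishes outside $I$, is piecewise affine with slopes $0$ or $\alpha$, and has no upward jump. Moreover, $\omega(x)\le\alpha(x-s_j+\delta)$ whenever $j\ne i$ and $s_j\le x$.
\item[(d)] If $1\le k\le N(x)\le k'$ on a subinterval of $I$ of length $d$, then
\[
Q(b)\ge\frac{\alpha d^2}{2\sum_{l=k}^{k'}1/l}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing over $i$ gives $\int_IQ'(x)\one[Q(x)<\mu]\,dx=\min\{\mu,Q(b)\}$. Consider a convergent sequence of parameters. The functions $N$ and $w$ are locally bounded and converge away from the limiting scores and endpoints. Hence $Q$ converges. On $I\cap(-\infty,s_i)$ the limiting $Q$ is strictly increasing, so it equals $\mu$ at no more than one point. The integrand defining $r_i$ therefore converges almost everywhere, and dominated convergence applies.

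(b) The first claim follows by subtracting the two integrals. A score that is at most $a$ affects neither $N$ nor $w$ on $I$. A score that is at least $b$ contributes $1$ to $N$ throughout $I$ and does not affect $w$ there. This proves the second claim.

(c) For $x<s_i$, the numbers $N(x)$, $w(x)$ and $Q(x)$ do not change when $s_i$ is replaced by $+\infty$. Let $\omega=w\,\one[Q<\mu]$ on $I$, computed with $s_i=+\infty$, and let $\omega=0$ elsewhere. This function starts from zero at $a$ and grows with slope $\alpha$, apart from downward jumps at the other scores. At some point it drops to zero and stays there. The upper bound follows from the definition of $w$.

(d) Let $\lambda_l$ be the length of the part of the subinterval on which $N=l$. This part is an interval with no score in its interior, so on it $w$ is nonnegative and has slope $\alpha$. Hence $Q(b)\ge\frac\alpha2\sum_ll\lambda_l^2$. By Cauchy--Schwarz,
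\[
d^2=\Bigl(\sum_{l=k}^{k'}\lambda_l\Bigr)^2\le\Bigl(\sum_{l=k}^{k'}l\lambda_l^2\Bigr)\Bigl(\sum_{l=k}^{k'}\frac1l\Bigr).\qedhere
\]
\end{proof}

\subsection{Anchored rules}

The windows must move with the scores, and this gives modules a second way to affect their access. We separate the two effects by ensuring that a module able to move a window is never inside one.

Let $U_1,\dots,U_M$ be independent, each with the triangular density $(2-|u|)/4$ on $[-2,2]$. If $\phi$ is continuous with values in $[0,1]$, then $\Phi(t)=\E\phi(t+U_i)$ satisfies
\begin{equation}\label{eq:smooth}
\begin{split}
\Phi'(t)&=\frac14\Bigl(\int_t^{t+2}\phi-\int_{t-2}^t\phi\Bigr)\le\frac12,\\
\Phi''(t)&=\frac{\phi(t+2)-2\phi(t)+\phi(t-2)}4\le\frac12.
\end{split}
\end{equation}

\begin{definition}[Anchored rule]\label{def:anchor}
Fix ranks $K=k_0<\dots<k_{J-1}\le M$. The \emph{anchors} are $A_q=(s+U)_{(k_q)}$ for $0\le q<J$. Choose windows $I_1,\dots,I_J$ and budgets $\mu_1,\dots,\mu_J$, with endpoints and budgets that are continuous functions of the anchors. We require the following for all $s\in\R^M$ and $U\in[-2,2]^M$.
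\begin{enumerate}
\item[(A1)] The windows are pairwise disjoint, lie below $A_0$, and meet none of the intervals $(A_q-7,A_q+7)$.
\item[(A2)] The $J$ sweeps, applied to the unperturbed scores $s$, allocate exactly $K$ in total.
\end{enumerate}
The \emph{anchored rule} sets $p_i(s)$ equal to the expected total amount given to module $i$. It is a \emph{single-window rule of length $d$} if $J=1$, $\mu_1=K$ and $I_1=(A_0-7-d,A_0-7)$ for a constant $d$.
\end{definition}

Note that $|A_q-s_{(k_q)}|\le2$. The $K$ highest scores therefore lie above all windows. For every $U$, their modules receive the same amount and no module receives more. By (A2), that amount is at most one. Lemma~\ref{lem:sweep}(a) gives continuity, so $p$ is an access rule. It is anonymous because the $U_i$ are independent and identically distributed.

\begin{lemma}[Response to a module's own score]\label{lem:own}
Let $p$ be an anchored rule. Fix $i$ and $s_{-i}$, and put $P(t)=p_i(t,s_{-i})$.
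\begin{enumerate}
\item[(a)] The function $P(t)-\alpha t^2/2$ is concave.
\item[(b)] If $p_i(s)>p_j(s)$, then $s_i>s_j$ and the left derivative satisfies $P'_-(s_i)\le\alpha(s_i-s_j+\delta)$.
\item[(c)] For a single-window rule, $P$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Concavity and monotonicity are local properties. It is therefore enough to study $P$ near an arbitrary point $t_0=s_i$. By Lemma~\ref{lem:sweep}(b), the hypothesis of (b) implies that $s_i>s_j$ and that $(s_j,s_i)$ meets a window for some $U$.

Let $y_1\ge\dots\ge y_{M-1}$ be the other scores, and set $y_0=+\infty$ and $y_M=-\infty$. The $k$th largest coordinate of $(t,s_{-i})$ is the point of $[y_k,y_{k-1}]$ nearest to $t$. We distinguish two cases.

\emph{Case 1: $|t_0-s_{(k_q)}|>4$ for every $q$.} On a neighbourhood of $t_0$, the point $t$ stays on one side of each interval $[y_{k_q},y_{k_q-1}]$, at distance more than $4$. The noise moves $t$ and each finite endpoint by at most $2$. Thus $t+U_i$ stays on the same side of the perturbed interval. For every $U$, the anchors are then constant in $t$ on this neighbourhood, and so are the windows and budgets.

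Add the functions $\omega$ of Lemma~\ref{lem:sweep}(c) over the windows. Since the windows are disjoint, the sum is nonnegative, has slopes $0$ or $\alpha$, and has no upward jump. It is also at most $\alpha(x-s_j+\delta)$ for $x\ge s_j$. Integrating and then averaging over $U$ proves all three claims near $t_0$.

\emph{Case 2: $|t_0-s_{(k_q)}|\le4$ for some $q$.} Suppose that module $i$ has score $t$ with $|t-t_0|<1/2$. For every $U$, both $t$ and $t_0$ lie in $(A_q-7,A_q+7)$, which meets no window. By Lemma~\ref{lem:sweep}(b), we may replace $t$ by $t_0$ in the sweeps while keeping the windows and budgets. The allocation then depends on $t$ only through the number $z=t+U_i$ that enters the anchors. Averaging over $U_{-i}$ gives
\[
P(t)=\E\phi(t+U_i)
\]
for a continuous function $\phi:(t_0-\frac52,t_0+\frac52)\to[0,1]$. By \eqref{eq:smooth}, $P''\le1/2\le\alpha$ near $t_0$, which proves (a).

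At $t=t_0$ we have $|s_i-A_q|\le6$, so every window is at distance at least $1$ from $s_i$. The hypothesis of (b) thus forces $s_i-s_j\ge1$. Then \eqref{eq:smooth} gives $P'(s_i)\le1/2\le\alpha(s_i-s_j)$, which proves (b).

For (c), it suffices to show that $\phi$ is nondecreasing. Fix $U_{-i}$. Raising $z$ weakly raises the lower endpoint $a$ of the window. Module $i$ lies above the window, so
\[
r_j=\min\{r_i,\rho_j\}\quad\text{for every }j,\qquad\text{where }\rho_j=\int_a^{\max\{a,s_j\}}w(x)\,dx.
\]
Raising $a$ cannot increase any $\rho_j$. If it decreased $r_i$, then $\sum_jr_j$ would decrease, contrary to (A2).
\end{proof}

\begin{theorem}[Anchored rules prevent capture]\label{thm:cp}
Under an anchored rule, every instance has a pure Nash equilibrium, and every Nash equilibrium is pure and $\delta$-capture-free.
\end{theorem}

\begin{proof}
Write
\[
u_i=B_i\bigl(p_i-\alpha e_i^2/2\bigr)-\bigl(c_i(e_i)-B_i\alpha e_i^2/2\bigr).
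\]
The first bracket is concave in $e_i$ by Lemma~\ref{lem:own}(a). The second has second derivative at least $1-\alpha>0$. Thus $u_i$ is strictly concave in $e_i$, and a pure equilibrium exists. Strict concavity persists after averaging over the efforts of the others. Best responses are therefore unique, and every Nash equilibrium is pure.

Suppose that $p_i(s)>p_j(s)$ in equilibrium. Then $s_i>s_j$. If $e_i>0$, a small reduction in effort is not profitable, so Lemma~\ref{lem:own}(b) gives
\[
e_i\le c_i'(e_i)\le B_iP'_-(s_i)\le\alpha(s_i-s_j+\delta).
\]
Hence $e_i<s_i-s_j+\delta$, and this also holds if $e_i=0$. It follows that
\[
v_i=s_i-e_i>s_j-\delta\ge v_j-\delta.\qedhere
\]
\end{proof}

\begin{remark}[Interpretation]
The last step uses only the optimality of module $i$. With $\delta=0$, a module that responds optimally to the current scores never receives more access than a more valuable rival, whatever efforts the other modules have chosen.
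\end{remark}

\subsection{Efficiency of anchored rules}

It remains to choose the windows. In this subsection $\delta=0$.

\begin{theorem}[Shortfall guarantee]\label{thm:Wup}
For all $1\le K<M$, there is an anonymous, monotone, capture-proof single-window rule with
\[
W(p)\le\sqrt{2K\ln(M/K)}+12.
\]
\end{theorem}

\begin{proof}
Let $h=\sum_{l=K}^M1/l$ and $d=\sqrt{2Kh/\alpha}$. On the window we have $K\le N(x)\le M$. Parts (a) and (d) of Lemma~\ref{lem:sweep} show that the sweep allocates exactly $K$. Thus (A2) holds, and (A1) is immediate. Lemma~\ref{lem:own}(c) and Theorem~\ref{thm:cp} show that the rule is monotone and capture-proof.

If $p_i(s)>0$, then for some $U$ we have $s_i>A_0-7-d\ge s_{(K)}-9-d$. In equilibrium, $v_i\ge s_i-\sqrt2$ and $v_{(K)}\le s_{(K)}$. Hence $W(p)\le d+9+\sqrt2$. Since $h\le1/K+\ln(M/K)$,
\[
\sqrt{2Kh}\le\sqrt{2K\ln(M/K)}+\sqrt2.
\]
As $9+2\sqrt2<12$, it suffices to take $\alpha$ close enough to $1$.
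\end{proof}

A single window may spend most of its budget near its lower end. To minimise the expected loss, we use several windows and fund the higher ones first.

\begin{theorem}[Loss guarantee]\label{thm:Lup}
For $K=1$, there is a capture-proof anchored rule with
\[
L(p)\le\sqrt{\tfrac23\ln M}+O\bigl((\ln M)^{1/3}\bigr)
\quad\text{and}\quad
W(p)\le\sqrt{2\ln M}+O\bigl((\ln M)^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
Put $h=H_M$ and $\alpha=1-1/(2h)$. Divide the ranks $1,\dots,M$ into consecutive blocks, closing a block as soon as the sum of its reciprocals reaches $h^{2/3}$. This gives $1=k_0<\dots<k_J=M+1$ with
\[
h_q:=\sum_{l=k_{q-1}}^{k_q-1}\frac1l\le h^{2/3}+1,\qquad J\le h^{1/3}+1.
\]
Use the anchors of ranks $k_0,\dots,k_{J-1}$, and put $A_J=-\infty$. For $q=1,\dots,J$ in turn, define
\[
d_q=\min\Bigl\{(A_{q-1}-A_q-14)_+,\ \sqrt{\tfrac{2h_q}{\alpha}\bigl(1-\textstyle\sum_{u<q}\mu_u\bigr)}\Bigr\},
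\qquad
\mu_q=\frac{\alpha d_q^2}{2h_q},
\]
and let $I_q=(A_{q-1}-7-d_q,\ A_{q-1}-7)$.

We have $I_q\subseteq(A_q+7,A_{q-1}-7)$, which gives (A1). It also gives $k_{q-1}\le N(x)\le k_q-1$ on $I_q$. By Lemma~\ref{lem:sweep}(a) and (d), the $q$th sweep allocates exactly $\mu_q$. For $q=J$ the second term attains the minimum, so $\sum_q\mu_q=1$. Thus (A2) holds, and Theorem~\ref{thm:cp} applies.

Suppose that module $i$ receives a positive amount from $I_q$ in equilibrium. The budget was not exhausted before step $q$, so $d_u=(A_{u-1}-A_u-14)_+$ for every $u<q$. Hence $A_{u-1}-A_u\le d_u+14$ for these $u$. As in the previous proof,
\begin{equation}\label{eq:depth}
v_{(1)}-v_i\le\sum_{u\le q}d_u+14(q-1)+9+\sqrt2\le\sum_{u\le q}d_u+14J.
\end{equation}
Since $d_q=\sqrt{2h_q\mu_q/\alpha}$, Cauchy--Schwarz gives $\sum_qd_q\le\sqrt{2h/\alpha}$. This proves the bound on $W(p)$.

For the loss, put $T_q=\mu_q+\dots+\mu_J$ and $T_{J+1}=0$. By \eqref{eq:depth}, the loss conditional on $U$ is at most $14J+\sum_qd_qT_q$. Now
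\[
\sum_qd_qT_q=\sum_qd_q\mu_q+\sum_qd_qT_{q+1}
\le\max_qd_q+\sqrt{\frac{2h}\alpha}\Bigl(\sum_q\mu_qT_{q+1}^2\Bigr)^{1/2}.
\]
The first term is $O(h^{1/3})$. Since $\mu_q=T_q-T_{q+1}$, the last sum is a lower Riemann sum for $\int_0^1x^2\,dx=1/3$. Finally, $h/\alpha\le h+1\le\ln M+2$.
\end{proof}

\section{Limits of Capture-Proof Access Mechanisms}\label{sec:lower}

We now consider arbitrary access rules. The arguments use instances in which at most one module can amplify cheaply.

\subsection{Necessary conditions}

\begin{lemma}[Expensive amplification]\label{lem:rigid}
Let $p$ be an access rule and let $s\in\R^M$.
\begin{enumerate}
\item[(a)] If $p_i(s)>0$, then $W(p)\ge s_{(K)}-s_i$.
\item[(b)] If $K=1$, then $L(p)\ge s_{(1)}-\sum_ip_i(s)s_i$.
\item[(c)] If $p$ is weakly capture-proof and $s_i\ge s_j$, then $p_i(s)\ge p_j(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the quadratic instance with $v=s$ and $\gamma_i=n$ for all $i$. Zero effort guarantees a nonnegative payoff, so every coarse correlated equilibrium has $\E e_i^2\le2/n$. Since $p$ is bounded and continuous, $\bar p\to p(s)$ along every sequence of such equilibria as $n\to\infty$. This proves (a), (b), and the case $s_i>s_j$ of (c). The case $s_i=s_j$ follows by continuity.
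\end{proof}

The convergence holds for every choice of equilibria. Our lower bounds would therefore be unchanged if $W$ and $L$ were evaluated at the most favourable coarse correlated equilibrium of each instance.

\begin{lemma}[Overtaking inequality]\label{lem:step}
Let $p$ be weakly $\delta$-capture-proof. If $i\ne j$ and $s_i\ge s_j-\delta$, then
\[
p_i(s)\le\sup_{t\ge s_j-\delta}p_j(t,s_{-i})+\frac12(s_i-s_j+\delta)^2,
\]
where $t$ replaces the score of module $i$.
\end{lemma}

\begin{proof}
Take the quadratic instance with $v_i=s_j-\delta-1/n$ and $\gamma_i=1$, and with $v_k=s_k$ and $\gamma_k=n$ for $k\ne i$. Let $S^n$ be the random score vector in a $\delta$-capture-free coarse correlated equilibrium. Module $i$ could deviate to the score $s_i$, its cost is nonnegative, and $v_j>v_i+\delta$. Therefore
\[
\E p_i(s_i,S^n_{-i})-\tfrac12(s_i-v_i)^2\le\E p_i(S^n)\le\E p_j(S^n).
\]
As in Lemma~\ref{lem:rigid}, $S^n_{-i}\to s_{-i}$ in probability and $\E e_i^2\le2$. The laws of $S^n$ are thus tight. A subsequence converges in distribution to $(T,s_{-i})$, where $T\ge s_j-\delta$ almost surely. Passing to the limit proves the claim.
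\end{proof}

This inequality does not compare $p_i$ and $p_j$ at the same score vector, and the rule may react sharply to the change in $s_i$. We can nevertheless iterate it, because each step leaves the scores needed by later steps in place.

\begin{lemma}[Chain inequality]\label{lem:chain}
Let $p$ be weakly $\delta$-capture-proof, and let $1\le k\le n\le M$. Suppose that $g_l:=s_l-s_{l+1}+\delta\ge0$ for $k\le l<n$. Let $Z_{k,n}$ be the set of vectors $z$ with $z_l\ge s_l-g_l$ for $k\le l<n$ and $z_l=s_l$ for all other $l$. Then
\[
p_k(s)\le\sup_{z\in Z_{k,n}}p_n(z)+\frac12\sum_{l=k}^{n-1}g_l^2.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=k$ we have $Z_{k,k}=\{s\}$. For the step from $n$ to $n+1$, note that every $z\in Z_{k,n}$ has $z_n=s_n$ and $z_{n+1}=s_{n+1}$. Lemma~\ref{lem:step} gives
\[
p_n(z)\le\sup_{t\ge s_n-g_n}p_{n+1}(t,z_{-n})+\tfrac12g_n^2.
\]
Each vector $(t,z_{-n})$ in this supremum belongs to $Z_{k,n+1}$.
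\end{proof}

\subsection{Matching lower bounds}

\begin{theorem}[Unavoidable shortfall]\label{thm:Wlow}
If $p$ is weakly $\delta$-capture-proof and $K\le n\le M$, then
\[
W(p)\ge\sqrt{2K\ln(n/K)}-\sqrt2-(n-1)\delta.
\]
In particular, every weakly capture-proof rule has $W(p)\ge\sqrt{2K\ln(M/K)}-\sqrt2$.
\end{theorem}

\begin{proof}
At least $K$ modules have positive access probability, so $W(p)\ge0$. If $n\le K+1$, then $K\ln(n/K)\le1$ and there is nothing to prove. Otherwise, put $h=\sum_{l=K+1}^{n-1}1/l$ and fix $0<D<\sqrt{2Kh}$. Define
\[
g_l=0\quad(l\le K),\qquad g_l=\frac{D}{hl}\quad(K<l<n).
\]
Let $s_1=0$, let $s_{l+1}=s_l+\delta-g_l$ for $l<n$, and let $s_l=s_n$ for $l>n$. Then $s_1,\dots,s_K\ge0$ and $s_n=(n-1)\delta-D$.

Suppose that $W(p)<-s_n$. For $k\le n$, every $z\in Z_{k,n}$ has $z_1,\dots,z_K\ge0$ and $z_n=s_n$. Lemma~\ref{lem:rigid}(a) gives $p_n(z)=0$. For the same reason, $p_l(s)=0$ for $l>n$. Summing Lemma~\ref{lem:chain} over $k\le n$ now gives
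\[
K=\sum_{k\le n}p_k(s)\le\frac12\sum_{l<n}lg_l^2=\frac{D^2}{2h}<K,
\]
a contradiction. Letting $D\uparrow\sqrt{2Kh}$, we obtain $W(p)\ge\sqrt{2Kh}-(n-1)\delta$. The claim follows because $\ln(n/K)\le h+1/K$.
\end{proof}

\begin{theorem}[Unavoidable loss]\label{thm:Llow}
Let $K=1$. As $M\to\infty$, uniformly over weakly capture-proof rules,
\[
L(p)\ge(1-o(1))\sqrt{\tfrac23\ln M}.
\]
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$, and let $f(x)=\sqrt{2\theta/3}\,(1-\theta x)^{-1/3}$ on $[0,1]$. This function is continuous and increasing, and
\begin{equation}\label{eq:f}
1-\frac12\int_0^xf(y)^2\,dy=(1-\theta x)^{1/3}.
\end{equation}
Put $h=H_{M-1}$ and $x_l=H_l/h$, so that $x_l-x_{l-1}=1/(lh)$. Choose scores $s_1>\dots>s_M$ with gaps
\[
g_l=s_l-s_{l+1}=\frac{f(x_l)}{l\sqrt h}=\sqrt h\,f(x_l)(x_l-x_{l-1}).
\]
In every $z\in Z_{j,M}$, module $M$ has a lowest score. Hence $p_M(z)\le1/M$ by Lemma~\ref{lem:rigid}(c). Summing Lemma~\ref{lem:chain} over the first $k<M$ modules gives
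\[
\Pi_k:=\sum_{j\le k}p_j(s)\le\frac kM+\frac12\sum_{l\le k}lg_l^2+\frac k2\sum_{l>k}g_l^2.
\]
The last term is at most $f(1)^2/(2h)$. Since $lg_l^2=f(x_l)^2(x_l-x_{l-1})$, the middle term is a Riemann sum for $\frac12\int_0^{x_k}f^2$ with mesh at most $1/h$. By \eqref{eq:f}, uniformly in $k$ and $p$,
\[
1-\Pi_k\ge(1-\theta x_k)^{1/3}-k/M-o(1).
\]
We also have $\sum_kg_k\le f(1)\sqrt h$ and $\sum_kg_kk/M\le f(1)/\sqrt h$. Lemma~\ref{lem:rigid}(b) and summation by parts give
\begin{align*}
L(p)\ge\sum_{k<M}g_k(1-\Pi_k)
&\ge\sqrt h\sum_{k<M}f(x_k)(1-\theta x_k)^{1/3}(x_k-x_{k-1})-o(\sqrt h)\\
&=\bigl(\sqrt{2\theta/3}-o(1)\bigr)\sqrt h.
\end{align*}
Since $h\ge\ln M$ and $\theta<1$ was arbitrary, the theorem follows.
\end{proof}

Combining these bounds with Theorems~\ref{thm:Wup} and~\ref{thm:Lup}, and restoring the units, gives the main result.

\begin{corollary}[The price of preventing capture]
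Under Assumption~\ref{ass}, let $W^\star$ and $L^\star$ be the infima of $W$ and $L$ over all continuous capture-proof rules. For all $1\le K<M$,
\[
\sqrt{2K\ln\frac MK}-\sqrt2\ \le\ \frac{W^\star}{\sqrt{\bar B/m}}\ \le\ \sqrt{2K\ln\frac MK}+12.
\]
For $K=1$ and $M\to\infty$,
\[
L^\star=(1+o(1))\sqrt{\frac{2\bar B\ln M}{3m}}.
\]
\end{corollary}

Two comparisons help to interpret these rates. We return to $\bar B=m=1$.

\begin{proposition}[Comparison with rules that allow capture]\label{prop:bench}
\leavevmode
\begin{enumerate}
\item[(a)] The rule that admits the $K$ largest coordinates of $s+U$ has a pure equilibrium in every instance, and its shortfall is at most $4+\sqrt2$.
\item[(b)] For $K=1$, the logit rule with $0<\beta^2<6\sqrt3$ and $\beta>0$ has loss at least $\frac17\ln(M-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $p_i(t,s_{-i})=\E\phi(t+U_i)$, where $\phi(z)$ is the probability that $z$ exceeds the $K$th largest perturbed score of the other modules. By \eqref{eq:smooth}, payoffs are strictly concave in own effort. An admitted module has $s_i\ge s_{(K)}-4$, and $e_i\le\sqrt2$ in equilibrium.

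(b) At $s=(\beta^{-1}\ln(M-1),0,\dots,0)$, the first module has probability $1/2$. Apply Lemma~\ref{lem:rigid}(b) and use $2\beta<7$.
\end{proof}

\begin{remark}[Interpretation]
By (a), pure equilibria are compatible with a shortfall independent of $M$ and $K$. The growth of $W^\star$ is therefore due to the prevention of capture. The range of $\beta$ in (b) is the one in which the existence theorem of \cite{dsn} covers all instances. In that range, and for large $M$, the logit rule loses more value in the worst case than the rule of Theorem~\ref{thm:Lup}.
\end{remark}

\subsection{Purely competitive rules}

\begin{definition}[Competitive rule]
A rule is \emph{competitive} if $p_j$ is nonincreasing in $s_i$ whenever $i\ne j$.
\end{definition}

The class contains the logit rule and, for $K=1$, every rule $p_i\propto\varphi(s_i)$ with $\varphi$ positive, continuous and increasing. It contains every rule that adds noise with a fixed joint density and admits the $K$ highest results. It also contains the clipped linear lottery studied in \cite{goldberg}.

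\begin{theorem}[Impossibility for competitive rules]\label{thm:comp}
Let $M\ge3$. A competitive rule is weakly capture-proof if and only if $p_i(s)=K/M$ for all $i$ and $s$.
\end{theorem}

\begin{proof}
The uniform lottery is capture-proof. Conversely, let $p$ be competitive and weakly capture-proof, and fix $s$. Relabel the modules so that $a:=s_1$ is the highest score. By Lemma~\ref{lem:rigid}(c), modules $2,\dots,M$ have a common probability $G(t)$ at the vector $(a,t,\dots,t)$, and $G(a)=K/M$. For $\eta>0$,
\begin{align*}
G(t+\eta)&\le p_2(a,t+\eta,t,\dots,t)\\
&\le\sup_{x\ge t}p_3(a,x,t,\dots,t)+\eta^2/2\\
&\le G(t)+\eta^2/2.
\end{align*}
The first and third inequalities use competitiveness, and the second is Lemma~\ref{lem:step}. Splitting the increase into $n$ equal steps gives $G(t+\eta)\le G(t)+\eta^2/(2n)$ for every $n$. Thus $G$ is nonincreasing.

Take $t=\min_is_i\le a$. Then $G(t)\ge K/M$, and competitiveness gives
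\[
p_1(s)\le p_1(a,t,\dots,t)=K-(M-1)G(t)\le K/M.
\]
By Lemma~\ref{lem:rigid}(c), $p_1(s)$ is the largest probability. All probabilities therefore equal $K/M$.
\end{proof}

\begin{remark}[The role of the third module]
For $M=2$, every monotone rule is competitive, including that of Theorem~\ref{thm:Wup}. The obstruction therefore cannot be seen in a two-module model.
\end{remark}

\section{Capture across Small Value Gaps}\label{sec:delta}

A reversal between two almost equally valuable representations may do little harm. If such reversals are tolerated, the optimal shortfall is bounded independently of $M$. Competitive rules still remain far from optimal.

\begin{theorem}[Shortfall with a tolerance]\label{thm:delta}
Let $K=1$ and $0<\delta\le1$, and put $n=\min\{M,\lceil1/\delta\rceil\}$.
\begin{enumerate}
\item[(a)] There is a $\delta$-capture-proof single-window rule with $W(p)\le\sqrt{2\ln n}+15$.
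\item[(b)] Every weakly $\delta$-capture-proof rule has $W(p)\ge\sqrt{2\ln n}-3$.
\item[(c)] If $M\ge3$, every competitive, weakly $\delta$-capture-proof rule has $W(p)\ge\dfrac1{8\delta}-\dfrac\delta2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use the sweep with parameter $\delta$ and a single window $(a,a+d)$ of length $d=3+\sqrt{2H_n/\alpha}$. To verify (A2), we show that $Q(a+d)\ge1$. The function $N$ is nonincreasing and is at least $1$ on the window. If $N(a+3)\le n$, apply Lemma~\ref{lem:sweep}(d) to $(a+3,a+d)$. Otherwise $n<M$, so $n\ge1/\delta$. On $(a+1,a+3)$ we then have $N\ge1/\delta$ and $w\ge\alpha\delta$, which gives $Q(a+3)\ge2\alpha\ge1$.

Theorem~\ref{thm:cp} now applies. As in Theorem~\ref{thm:Wup}, $W(p)\le d+9+\sqrt2$. Since $H_n\le1+\ln n$ and $12+2\sqrt2<15$, the bound holds for $\alpha$ close enough to $1$.

(b) Apply Theorem~\ref{thm:Wlow}, noting that $(n-1)\delta\le1$.

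(c) We may assume that $W=W(p)$ is finite. Hold the scores of modules $3,\dots,M$ at zero, and write $p(x,y)$ for the probabilities when the first two scores are $x$ and $y$. Put
\[
F(t)=\max\{p_1(t,t-\delta),\ p_2(t-\delta,t)\}.
\]
Lemma~\ref{lem:step} and competitiveness give
\[
p_1(t,t-\delta)\le\sup_{x\ge t-2\delta}p_2(x,t-\delta)+2\delta^2=p_2(t-2\delta,t-\delta)+2\delta^2.
\]
The same holds with the two modules exchanged. Hence $F(t)\le F(t-\delta)+2\delta^2$.

By Lemma~\ref{lem:rigid}(a), $F(t)=0$ for $t<-W$. For $t>W$, the same lemma gives $p_1(t,t)+p_2(t,t)=1$, so competitiveness gives $F(t)\ge1/2$. Let $k=\lfloor2W/\delta\rfloor+1$, so that $k\delta/2>W$. Then
\[
\tfrac12\le F(k\delta/2)-F(-k\delta/2)\le2k\delta^2\le4\delta W+2\delta^2.
\]
Rearranging proves the claim.
\end{proof}

\begin{remark}[Interpretation]
Suppose that a large shortfall $W$ is acceptable. With at least three modules, any competitive rule meeting this bound still permits capture across value gaps of order $1/W$. An anchored rule confines capture to gaps of size $\exp(-W^2/2+O(W))$, for any number of modules.
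\end{remark}

\section{Discussion}

The capture found in \cite{dsn} is not peculiar to the logit formula. With three or more modules it occurs under every nonconstant competitive rule, so it cannot be removed by changing the competition intensity or the noise distribution. Within this model, a selective system that always respects the order of values must sometimes let the amplification of one representation increase the access of another.

The rate $\sqrt{2K\ln(M/K)}$ comes from the same calculation in the upper and lower bounds. A score gap $g_l$ below rank $l$ can support an access advantage of about $g_l^2/2$, the least cost of crossing it. The $l$ modules above the gap all receive this advantage. Filling $K$ slots thus requires $\frac12\sum_llg_l^2\ge K$. For a given total width, this sum is smallest when $g_l$ is proportional to $1/l$. The hardest environments are those in which the number of candidates grows exponentially as their value falls.

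For a fixed benefit scale, the leading term is $\sqrt{2\ln M}$ with one slot and is of order $\sqrt M$ when a fixed fraction of the modules is admitted. By this measure, capture is much cheaper to prevent in a narrow workspace. This is a statement about the model, and we do not claim that the brain implements an anchored rule.

\section{Conclusion}

Under bounded benefits and strongly convex costs, a rule that sees only amplified scores can prevent capture in every Nash equilibrium and still exclude content that falls far below the best. With three or more modules, no competitive rule can do both. We determined the least possible shortfall up to an additive constant for all numbers of modules and slots, and the least possible expected loss asymptotically for one slot.

\subsection{Limitations and Future Work}

Capture-proofness permits equal probabilities for unequal values, and our rules use this freedom by pooling the highest scores. They also require the bounds $\bar B$ and $m$ to be known. The additive constants have not been optimised, and they exceed the leading terms for one slot and moderate $M$.

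We prove that equilibria exist and that all of them satisfy the guarantees. We do not prove uniqueness or give an algorithm for finding one. Monotonicity is proved for single-window rules, and is not claimed for the rule of Theorem~\ref{thm:Lup}. For $K>1$, a small shortfall excludes poor content but does not guarantee a slot to an exceptionally valuable module. The price of such a two-sided guarantee is open.

Finally, as in \cite{dsn}, the contest is a static game of complete information. It would be useful to know the price of preventing capture when modules are uncertain about their rivals or learn their efforts over time.

\end{document}
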